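# Approximation With Constraints at Nonregular Points

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper extends the local Kolmogoroff condition to constrained approximation problems in which linearization of the constraints gives the wrong cone of directions. Warth [1, Theorem 5] proved the condition in normed linear spaces, for nonlinear equations and compact families of inequalities, at points $x_0$ that are regular in the sense of Mangasarian and Fromovitz. He left open whether restricted range problems remain regular when the two bounds touch. They do not, and the conclusion of his theorem can fail for them.

Many other regularity conditions are now available. There are Robinson's condition [2], perturbed Mangasarian–Fromovitz conditions for arbitrary index sets [3, 4], Janin's constant rank condition [5] with its infinite and conic versions [6, 7], and cone continuity [8, 9]. Each leads to a cone computed from the values and first derivatives of the constraints at $x_0$. For nonlinear families between touching bounds these data do not determine the correct cone (Example 4).

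We use instead a convex cone $K(x_0)$ formed from the derivatives of the constraints that are *violated* near $x_0$. The results are as follows.

(i) For finitely many parameters and any family of continuous, Gâteaux differentiable constraints, the local Kolmogoroff condition holds on $K(x_0)$ without a regularity assumption. In a Banach parameter space it holds under a condition (A), which cannot be omitted. At regular points (A) holds and $K(x_0)$ is Warth's cone, so his theorem is a special case (Theorems 5 and 6).

(ii) For finitely many parameters, $K(x_0)$ is exactly the tangent cone, and cannot be enlarged, under a condition which we call weak regularity (Theorems 4 and 5). This follows from Warth's condition and from Janin's. It can hold where even the conditions of Abadie and Guignard fail.

(iii) Restricted range constraints are weakly regular for *arbitrary* bounds, provided that on a slightly larger interval the tangent spaces of the family near $x_0$ are Haar spaces, and the one at $x_0$ is an extended Haar space. For these families we compute the cone and obtain characterization theorems in the uniform norm (Theorems 9 and 11).

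For finitely many smooth constraints in $\mathbb R^n$, (i) is essentially a primal form of the positive approximate Karush–Kuhn–Tucker condition of Andreani, Fazzio, Schuverdt, and Secchin [10], which also uses violated constraints. Normal cone formulas without regularity for convex and quasiconvex constraints are given in [11, 12]. Weak regularity is a two-sided form of the cone continuity of [8], required uniformly over all finite subsystems. Touching bounds have been treated for linear families in [13–15]. The main new step here is Lemma 3, on which (ii) rests.

## 2. THE CONE OF LIMIT DIRECTIONS

Let $E$ be a real Banach space, $M_0\subset E$ an open set, and $\Gamma$ any set. Let $g_\tau:M_0\to\mathbb R$ $(\tau\in\Gamma)$ be continuous and Gâteaux differentiable, and fix a point $x_0$ of

$$M=\{x\in M_0: g_\tau(x)\le 0\ (\tau\in\Gamma)\}.$$

An equation $p(x)=0$ with values in a Banach space $Z$ is included as the family $\phi\circ p\le0$ $(\phi\in Z^*,\ \|\phi\|\le1)$. Closed balls are denoted by $B(a,r)$. The tangent cone $C(x_0)$ consists of all limits of $(y_i-x_0)/t_i$ with $y_i\in M$ and $t_i\to0+$.

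For $J\subset\Gamma$ and $x\in M_0$ put

$$D_J(x)=\{k\in E: g_\tau'(x)k\le0\ (\tau\in J)\},\qquad \Gamma^+(x)=\{\tau: g_\tau(x)>0\},$$

and write $D(x)=D_{\Gamma^+(x)}(x)$. The cone of limit directions is

$$K(x_0)=\{h\in E:\ \operatorname{dist}(h,D(x))\to0\text{ as }x\to x_0\}.\tag{1}$$

It is closed and convex, because the functions $\operatorname{dist}(\cdot,D(x))$ are sublinear and have Lipschitz constant 1. Neither $K(x_0)$ nor $C(x_0)$ changes if we shrink $M_0$ around $x_0$ and delete constraints that hold throughout the smaller set.

DEFINITION. (a) The constraints have *property* (A) at $x_0$ if there are $\kappa>0$ and a neighborhood $U\subset M_0$ of $x_0$ such that $\operatorname{dist}(a,M)\le\kappa r$ whenever $B(a,r)\subset U$ and

$$\inf_{x\in B(a,r)}\ \max_{\tau\in J}g_\tau(x)\le0\quad\text{for every finite nonempty }J\subset\Gamma .$$

(b) Let $E=\mathbb R^n$ with the Euclidean norm. The point $x_0$ is *weakly regular* if, possibly after a deletion as above,

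$$\lim_{x\to x_0}\ \sup_{J\text{ finite},\ \|h\|\le1}\ \bigl|\operatorname{dist}(h,D_J(x))-\operatorname{dist}(h,D_J(x_0))\bigr|=0.\tag{2}$$

By compactness of balls, (A) always holds with $\kappa=1$ if $\dim E<\infty$. The same is true if $E$ is reflexive and the $g_\tau$ are weakly lower semicontinuous.

The first lemma uses the standard construction of approximate solutions in viability theory (see [16]).

LEMMA 1. *Let $t_0,\epsilon>0$ and $B=B(h,\epsilon)$. Suppose every $x\in x_0+[0,t_0]B$ lies in $M_0$ and satisfies $D(x)\cap B\ne\varnothing$. Then for every finite $J\subset\Gamma$ and $\eta>0$ there is an $x\in x_0+t_0B$ with $g_\tau(x)\le\eta(1+t_0)$ for $\tau\in J$.*

*Proof.* Consider the pairs $(t,x)$ with $0\le t\le t_0$, $x\in x_0+tB$, and $g_\tau(x)\le\eta(1+t)$ for $\tau\in J$. They form a closed set containing $(0,x_0)$. Let $(t,x)$ precede $(t',x')$ if $t\le t'$ and $x'-x\in(t'-t)B$. Along a chain, $x$ is a Lipschitz function of $t$, so by completeness every chain has an upper bound. Let $(t,x)$ be a maximal element.

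Suppose $t<t_0$, and take $k\in D(x)\cap B$. For small $s>0$ and $\tau\in J$ we have $g_\tau(x+sk)\le g_\tau(x)+\eta s$ if $g_\tau(x)>0$, and $g_\tau(x+sk)\le\eta$ otherwise. The pair $(t+s,x+sk)$ contradicts maximality. Hence $t=t_0$. ∎

COROLLARY 2. *Property* (A) *implies $K(x_0)\subset C(x_0)$.*

*Proof.* If $h\in K(x_0)$ and $\epsilon>0$, Lemma 1 applies for all small $t_0$. Then (A) gives $\operatorname{dist}(x_0+t_0h,M)\le\kappa\epsilon t_0$. ∎

For the rest of this section $E=\mathbb R^n$. For finite $J$ let $N_J(x)$ be the convex cone generated by the gradients $g_\tau'(x)$, $\tau\in J$, with $N_\varnothing(x)=\{0\}$. It is the polar of $D_J(x)$, so

$$\operatorname{dist}(h,D_J(x))=\max\{\langle b,h\rangle: b\in N_J(x),\ \|b\|\le1\}.\tag{3}$$

Carathéodory's theorem and the compactness of balls give, for arbitrary $J$,

$$\operatorname{dist}(h,D_J(x))=\sup_{J'}\operatorname{dist}(h,D_{J'}(x)),\tag{4}$$

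where $J'$ runs through the subsets of $J$ whose gradients at $x$ are linearly independent.

Convergence of closed convex cones is meant in the sense of Painlevé and Kuratowski. It is equivalent to locally uniform convergence of the distance functions, and to convergence of the polars. Every sequence of such cones has a convergent subsequence [17, Chapters 4 and 11].

The next lemma says that a simultaneous decrease of any number of constraints can be detected to first order. It is similar in spirit to the inequality theorem of Gale and Nikaido [18].

LEMMA 3. *Suppose* (2) *holds. For every $\epsilon>0$ there is a neighborhood $U$ of $x_0$ such that*

$$\operatorname{dist}(y-x,D_J(x))\le\epsilon\|y-x\|$$

*whenever $x,y\in U$, $J\subset\Gamma$, and $g_\tau(y)<g_\tau(x)$ for all $\tau\in J$.*

*Proof.* Suppose not. By (4) there are $c>0$, $m\le n$, points $x_i,y_i\to x_0$, and sets $J_i=\{\tau_{1i},\dots,\tau_{mi}\}$ with

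$$g_\tau(y_i)<g_\tau(x_i)\quad(\tau\in J_i),\qquad \operatorname{dist}(y_i-x_i,D_{J_i}(x_i))>c\|y_i-x_i\|.$$

Among all such data, with any $c>0$, choose those with the least $m$. Clearly $m\ge1$. After passing to a subsequence,

$$\frac{y_i-x_i}{\|y_i-x_i\|}\to e,\qquad N_{J_i}(x_0)\to N,\qquad N_{J_i\setminus\{\tau_{ji}\}}(x_0)\to N_j\quad(1\le j\le m).$$

By (2) these cones have the same limits when $x_0$ is replaced by any sequence $z_i\to x_0$. Put $R=N_1\cup\dots\cup N_m\subset N$. The minimality of $m$ and (3) give the following statement.

(∗) If $z_i\to x_0$, if $g_\tau(y_i)<g_\tau(z_i)$ for $\tau\in J_i$, and if $e'$ is a cluster point of $(y_i-z_i)/\|y_i-z_i\|$, then $\langle b,e'\rangle\le0$ for all $b\in R$.

In particular $\langle b,e\rangle\le0$ on $R$, whereas (3) provides $b_0\in N$ with $\langle b_0,e\rangle>0$. Thus $N\ne R$. Consequently, for any $z_i\to x_0$, the gradients $g'_\tau(z_i)$, $\tau\in J_i$, are linearly independent for large $i$. Otherwise Carathéodory's theorem would give $N=R$.

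We next determine $N$. We may assume that the spans $V_i$ of the simplicial cones $N_{J_i}(x_i)$ converge to a subspace $V\supset N$. Every segment from a point of $N$ to a point of $V\setminus N$ meets $R$. Indeed, it is a limit of segments from $N_{J_i}(x_i)$ to $V_i\setminus N_{J_i}(x_i)$, and each of these meets a facet of that cone.

The convex set $\{b\in V:\langle b,e\rangle>0\}$ contains $b_0$ and misses $R$, so it lies in $N$. Also $N\neq V$, since each $N_{J_i}(x_i)$ lies in a closed half-space of $V_i$. Therefore

$$N=\{b\in V:\langle b,a\rangle\ge0\},$$

where $a$ is the normalized orthogonal projection of $e$ on $V$. If $b\in V\cap a^\perp$, the segment from $b$ to $b-a$ meets $N$ only in $b$. Hence $V\cap a^\perp\subset R$.

Choose $\theta$ with $0<2\theta<\langle a,e\rangle$. The closed convex cone $Q=\{v:\langle a,v\rangle\ge2\theta\|v\|\}$ has $a$ and $e$ in its interior. Let $S_i$ be the set of all $z\in M_0$ with

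$$y_i-z\in Q,\qquad \langle a,y_i-z\rangle\le\langle a,y_i-x_i\rangle,\qquad g_\tau(z)\ge g_\tau(x_i)\quad(\tau\in J_i).$$

The first two conditions imply $\|y_i-z\|\le\|y_i-x_i\|/(2\theta)$. For large $i$ the set $S_i$ is thus compact. It contains $x_i$ but not $y_i$. Let $z_i$ minimize $\langle a,y_i-z\rangle$ on $S_i$. Then $z_i\to x_0$, and we may assume

$$e_i'=(y_i-z_i)/\|y_i-z_i\|\to e'\in Q .$$

By (∗), $e'$ is orthogonal to $V\cap a^\perp$. For $b\in N$ this gives

$$\langle b,e'-\theta a\rangle=\langle b,a\rangle(\langle a,e'\rangle-\theta)\ge0 .$$

By (3) there are $k_i\to e'-\theta a$ with $g_\tau'(z_i)k_i\ge0$ for $\tau\in J_i$. As the gradients are independent, an arbitrarily small change of $k_i$ makes these inequalities strict.

Fix $i$ so large that $e_i'-k_i\in Q$ and $\langle a,k_i\rangle>0$. For small $s>0$,

$$y_i-(z_i+sk_i)=(\|y_i-z_i\|-s)e_i'+s(e_i'-k_i)\in Q$$

and $g_\tau(z_i+sk_i)>g_\tau(z_i)$ for $\tau\in J_i$. So $z_i+sk_i$ belongs to $S_i$ and gives a smaller value than $z_i$, a contradiction. ∎

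THEOREM 4. *If $E=\mathbb R^n$ and $x_0$ is weakly regular, then $K(x_0)=C(x_0)$.*

*Proof.* The function $\psi(h)=\limsup_{x\to x_0}\operatorname{dist}(h,D(x))$ is continuous and positively homogeneous. Take $\epsilon$ and $U$ as in Lemma 3, and let $y\in M\cap U$. For $x\in U$ the lemma applies with $J=\Gamma^+(x)$. Letting $x\to x_0$, we get $\psi(y-x_0)\le\epsilon\|y-x_0\|$. Hence $\psi=0$ on $C(x_0)$. The opposite inclusion is Corollary 2. ∎

## 3. THE LOCAL KOLMOGOROFF CONDITION

Let $T$ be a real normed linear space and $w\in T$. Let $F:M_0\to T$ be Fréchet differentiable at $x_0$. Put $v_0=F(x_0)$, $f(x)=\|w-F(x)\|$, and

$$\Sigma=\{\lambda\in T^*:\|\lambda\|\le1,\ \lambda(w-v_0)=\|w-v_0\|\}.$$

We call $x_0$ a *local solution* if it is a local minimum of $f$ on $M$. It is a *strong local solution* if $f(x)\ge f(x_0)+\gamma\|x-x_0\|$ for some $\gamma>0$ and all $x\in M$ near $x_0$. The passage from tangent cones to Kolmogoroff conditions is classical (see [19]). Together with Section 2 it gives the main theorem.

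THEOREM 5. (a) *Suppose $\dim E<\infty$ or, more generally, that* (A) *holds. If $x_0$ is a local solution, then $0$ is a best approximation to $w-v_0$ from $F'(x_0)[K(x_0)]$, and for every $h\in K(x_0)$*

$$\min\{\lambda(F'(x_0)h):\lambda\in\Sigma\}\le0.\tag{5}$$

(b) *Let $E=\mathbb R^n$ and let $x_0$ be weakly regular. For every $h\notin K(x_0)$ there are $T$, $F$, $w$ such that $v_0$ is a best approximation to $w$ from $F[M]$ and* (5) *fails at $h$.*

(c) *Under the assumptions of* (b), *$x_0$ is a strong local solution if and only if* (5) *is strict for every nonzero $h\in K(x_0)$.*

*Proof.* If $t_i\to0+$ and $h_i\to h$, the formula for the directional derivative of a norm gives

$$\frac{f(x_0+t_ih_i)-f(x_0)}{t_i}\to-\min\{\lambda(F'(x_0)h):\lambda\in\Sigma\}.\tag{6}$$

At a local solution (5) therefore holds on $C(x_0)$, and by Corollary 2 on $K(x_0)$. A minimizing $\lambda$ gives

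$$\|w-v_0-F'(x_0)h\|\ge\lambda(w-v_0)=\|w-v_0\|.$$

This proves (a).

In (b), Theorem 4 shows that $h\notin C(x_0)$. Choose $0<\epsilon<\|h\|$ and $\delta>0$ so that $x_0+(0,2\delta]B(h,\epsilon)$ misses $M$. Let $T$ be $\mathbb R^n$ with the convex hull $W$ of $\{h,-h\}\cup B(0,\epsilon)$ as unit ball. Put $F(x)=x$ and $w=x_0+\delta h$. Then $h$ has norm 1 in $T$, and $w+\delta W\subset x_0+[0,2\delta]B(h,\epsilon)$. So $x_0$ is the best approximation, while $\lambda(h)=1$ for all $\lambda\in\Sigma$.

In (c), necessity follows from (6) and Theorem 4. If $x_0$ is not a strong local solution, there are $x_i\to x_0$ in $M\setminus\{x_0\}$ with $\limsup\,(f(x_i)-f(x_0))/\|x_i-x_0\|\le0$. Any cluster point $h$ of $(x_i-x_0)/\|x_i-x_0\|$ lies in $C(x_0)=K(x_0)$, and by (6) the inequality (5) is not strict at $h$. ∎

## 4. REGULARITY

We first recover Warth's theorem. After the families that are inactive at $x_0$ have been discarded, his constraints have the following form near $x_0$. There is an equation $p(x)=0$, where $p$ is a $C^1$ mapping into a Banach space $Z$. There are inequalities $g_\tau(x)\le0$, indexed by a compact space, with $g_\tau(x)$ and $g_\tau'(x)h$ jointly continuous in all variables. His cone is

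$$E(x_0)=\{h:p'(x_0)h=0,\ \ g_\tau'(x_0)h\le0\text{ whenever }g_\tau(x_0)=0\}.$$

The point $x_0$ is *regular* if $p'(x_0)$ is surjective and some $h\in E(x_0)$ satisfies all these inequalities strictly.

THEOREM 6. *If $x_0$ is regular, then* (A) *holds and $K(x_0)=E(x_0)$. If moreover $E=\mathbb R^n$, then $x_0$ is weakly regular.*

*Proof.* Let $h\in E(x_0)$ satisfy the strict inequalities. Choose $c>0$ with $g_\tau'(x_0)h<-2c$ whenever $g_\tau(x_0)=0$, and put $\Gamma_1=\{\tau:g'_\tau(x_0)h\le-2c\}$. By compactness and joint continuity there are $\epsilon,\Lambda>0$ and a ball $U$ about $x_0$ on which

$$g_\tau(x)<0\quad(\tau\notin\Gamma_1),\qquad g_\tau'(x)k\le-c\quad(\tau\in\Gamma_1,\ k\in B(h,\epsilon)),$$

and on which $p'$ and all $g_\tau'$ have norm at most $\Lambda$.

We use the open mapping theorem and Ljusternik's theorem [20, Section 0.2.4]. After shrinking $U$, they provide $\gamma>0$ with two properties for $x\in U$. Every $z\in Z$ equals $p'(x)k$ for some $k$ with $\|k\|\le\gamma\|z\|$, and $p$ has a zero within distance $\gamma\|p(x)\|$ of $x$.

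Since $p'(x)h\to0$ as $x\to x_0$, there are $k(x)\to h$ with $p'(x)k(x)=0$. Near $x_0$ we have $k(x)\in D(x)$, so $h\in K(x_0)$. Such $h$ are dense in $E(x_0)$, whence $E(x_0)\subset K(x_0)$.

Now let $B(a,r)$ be a ball as in (A), contained in a sufficiently small neighborhood of $x_0$. The bound $\Lambda$ gives $g_\tau(a)\le\Lambda r$ and $\|p(a)\|\le\Lambda r$. Put $t=\Lambda r\max\{1/c,2\gamma/\epsilon\}$. The set $a+[0,t]B(h,\epsilon)$ lies in a part of $U$ where $\|p'(x)h\|\le\epsilon/(2\gamma)$. Thus $\|p(a+th)\|\le t\epsilon/\gamma$, and so $p(a+tk)=0$ for some $k\in B(h,\epsilon)$. For $\tau\in\Gamma_1$ the mean value theorem gives $g_\tau(a+tk)\le\Lambda r-ct\le0$. Hence $a+tk\in M$, which proves (A). It follows that $K(x_0)\subset C(x_0)\subset E(x_0)$.

Finally let $E=\mathbb R^n$, and delete the inequalities with $\tau\notin\Gamma_1$. An element of $N_J(x)$ has the form $b(x)=\phi\circ p'(x)+\sum\mu_\tau g_\tau'(x)$ with $\mu_\tau\ge0$. For $x$ near $x_0$, evaluation at $k(x)$ and the choice of $\gamma$ give

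$$c\sum\mu_\tau\le\|b(x)\|\,\|k(x)\|,\qquad \|\phi\|\le\gamma\Bigl(\|b(x)\|+\Lambda\sum\mu_\tau\Bigr).$$

The same coefficients therefore define $b(x')\in N_J(x')$ with $\|b(x')-b(x)\|\le o(1)\|b(x)\|$ as $x,x'\to x_0$, uniformly in $J$ and the coefficients. By (3) this proves (2). ∎

EXAMPLE 1. *Finitely many $C^1$ constraints in $\mathbb R^n$.* Delete the inactive constraints. Janin's condition [5] says that every subfamily of gradients has constant rank near $x_0$. The same subfamilies are then independent at all nearby points, and the cone generated by each of them varies continuously. By (4), $x_0$ is weakly regular.

The condition of [8] says that $\limsup_{x\to x_0}N_\Gamma(x)\subset N_\Gamma(x_0)$. By (3) it gives $E(x_0)\subset K(x_0)$, so Theorem 5(a) covers this case too.

EXAMPLE 2. *Quasiconvex constraints.* Let $M_0$ be convex and all $g_\tau$ quasiconvex. If $y\in M$ and $\tau\in\Gamma^+(x)$, then $g_\tau\le g_\tau(x)$ on the segment from $x$ to $y$. Hence $y-x\in D(x)$, and so $M-x_0\subset K(x_0)$. Under (A) we obtain $K(x_0)=C(x_0)$.

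EXAMPLE 3. *Property* (A) *cannot be omitted.* We adapt Dieudonné's differential equation without solutions [21]. Let $E=\mathbb R\times c_0$ and $f_j(s)=(s^2+j^{-2})^{1/4}$. Impose $\pm p_j\le0$ for $j\ge1$, where

$$p_j(t,y)=\int_0^{y_j}\frac{ds}{f_j(s)}-t .$$

The integral is at most $2|y_j|^{1/2}$ in modulus. Feasibility thus forces $t=0$ and then $y=0$, so $M=\{0\}$. The vector $k(y)=(1,(f_j(y_j))_j)\in E$ is annihilated by every $p_j'(t,y)$, and $\|k(y)-k(0)\|\le\|y\|^{1/2}$. Hence $k(0)\in K(0)$. For $T=\mathbb R$, $F(t,y)=t$, and $w=1$, condition (5) fails at $k(0)$.

## 5. RESTRICTED RANGE CONSTRAINTS

Let $X$ and $\Delta$ be nondegenerate compact intervals, with $X$ in the interior of $\Delta$. Let $E=\mathbb R^n$, and let $H:M_0\to C(\Delta)$ be continuously Fréchet differentiable. We consider

$$M=\{x\in M_0: l(t)\le H(x)(t)\le u(t)\ (t\in X)\}.$$

The bounds are arbitrary functions, and an infinite value means that the constraint is absent. We give the constraint $H(x)(t)-u(t)\le0$ the sign $+1$, and $l(t)-H(x)(t)\le0$ the sign $-1$. If $l(t)=u(t)$ for some $t$, two active constraints have opposite derivatives, and no point is regular.

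Write $q_h=H'(x_0)h$. Throughout this section we assume:

(H) For all $x$ in a neighborhood of $x_0$ and all $k\ne0$, the function $H'(x)k$ has at most $n-1$ zeros in $\Delta$. The functions $q_h$, $h\neq0$, belong to $C^{n-1}(\Delta)$ and have at most $n-1$ zeros counting multiplicities.

Thus Lagrange interpolation with at most $n$ conditions is solvable in the range of $H'(x)$, and Hermite interpolation in the range of $H'(x_0)$. No differentiability in $t$ is assumed for $x\ne x_0$, so we need a substitute for Rolle's theorem.

LEMMA 7. *Let $x_i\to x_0$, $k_i\to h$, $q_i=H'(x_i)k_i$, and $\tau\in X$.*

(a) *If $q_i$ has $r\le n$ distinct zeros tending to $\tau$, then $q_h^{(j)}(\tau)=0$ for $j<r$.*

(b) *Let $r\le n-1$. If $t_{0i}<\dots<t_{ri}$ tend to $\tau$ and $(-1)^{r-\nu}q_i(t_{\nu i})\ge0$ for all $\nu$, then $q_h^{(j)}(\tau)=0$ for $j<r$, and $q_h^{(r)}(\tau)\ge0$.*

*Proof.* (a) For $r\le1$ use uniform convergence. For $r=n$ we have $k_i=0$. Let $2\le r\le n-1$, and assume the assertion for $r-1$.

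Fix distinct interior points $s_1,\dots,s_{n-r}$ of $\Delta$, different from $\tau$. Choose unit vectors $k_{\mu i}$ such that $H'(x_i)k_{\mu i}$ vanishes at the $r$ given zeros and at all $s_\nu$ with $\nu\ne\mu$. We may assume $k_{\mu i}\to h_\mu$.

A nonzero element of an $n$-dimensional Haar space with $n-1$ interior zeros changes sign at each of them [22, Chapter I]. The product of $H'(x_i)k_{\mu i}$ and the monic polynomial with the same zeros therefore does not change sign. In the limit, $q_{h_\mu}(t)(t-\tau)^r$ does not change sign near $\tau$. By induction $q_{h_\mu}$ vanishes at $\tau$ to order at least $r-1$, and the sign condition excludes the exact order $r-1$. So the order is at least $r$.

Now (H) gives $q_{h_\mu}(s_\mu)\ne0$, and the $h_\mu$ are linearly independent. For large $i$ the $k_{\mu i}$ then form a basis of the $(n-r)$-dimensional space of those $k$ for which $H'(x_i)k$ has the $r$ given zeros. This space contains $k_i$. Hence $h$ is a linear combination of the $h_\mu$, and (a) follows.

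(b) By interpolation, an arbitrarily small change of $k_i$ makes the inequalities strict. Then $q_i$ has $r$ zeros between the given points, and (a) applies. If $q_h^{(r)}(\tau)<0$, then $q_h<0$ immediately to the right of $\tau$. Since $q_i(t_{ri})>0$, for large $i$ there is a first zero of $q_i$ to the right of $t_{ri}$, and it tends to $\tau$. Part (a) now gives $q_h^{(r)}(\tau)=0$, a contradiction. ∎

LEMMA 8. *Let $x_i\to x_0$. Let $J_i$ consist of $m\le n$ constraints with fixed signs $\sigma_1,\dots,\sigma_m$, at points $t_{1i}<\dots<t_{mi}$ which converge as $i\to\infty$. Group these points by their limits. For the group with limit $\tau$, let $r(\tau)$ be the number of sign changes and $\sigma(\tau)$ the last sign. Then $D_{J_i}(x_i)$ converges to the cone $D^*$ defined by*

$$q_h^{(j)}(\tau)=0\quad(j<r(\tau)),\qquad \sigma(\tau)\,q_h^{(r(\tau))}(\tau)\le0\qquad\text{for each limit }\tau .$$

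*Proof.* Choose one point from each run of equal signs in a group. Lemma 7(b), applied to $-\sigma(\tau)k_i$, shows that cluster points of sequences $k_i\in D_{J_i}(x_i)$ lie in $D^*$.

Since $\sum(r(\tau)+1)\le n$, Hermite interpolation shows that the $h\in D^*$ for which all the inequalities are strict are dense in $D^*$. Take such an $h$. In each group mark the midpoints between neighbors of opposite sign. Let $L_i$ be the space of all $k$ for which $H'(x_i)k$ vanishes at the marked points. Its dimension is $n-\sum r(\tau)$. By Lemma 7(a), every subsequential limit of the $L_i$ lies in the space $L$ defined by the equations of $D^*$, which has the same dimension. Thus $L_i\to L$, and there are $k_i\in L_i$ with $k_i\to h$.

Suppose $\sigma_\nu(H'(x_i)k_i)(t_{\nu i})>0$ for some $\nu$ and infinitely many $i$, and let $\tau=\lim t_{\nu i}$. Apply Lemma 7(b) to $\sigma(\tau)k_i$, using $t_{\nu i}$ and the $r(\tau)$ marked points of its group. We get $\sigma(\tau)q_h^{(r(\tau))}(\tau)\ge0$, contrary to the choice of $h$. So $k_i\in D_{J_i}(x_i)$ for large $i$. ∎

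DEFINITION. Let $\tau\in X$, $0\le r\le n-1$, and $\sigma=\pm1$. The triple $(\tau,r,\sigma)$ is a *contact* if there are $x_i\to x_0$ and points $t_{0i}<\dots<t_{ri}$ of $X$ tending to $\tau$ such that, for each $\nu$, $x_i$ violates the constraint of sign $(-1)^{r-\nu}\sigma$ at $t_{\nu i}$.

Omitting points shows that $(\tau,j,1)$ and $(\tau,j,-1)$ are then contacts for every $j<r$.

THEOREM 9. *Under* (H) *the point $x_0\in M$ is weakly regular, whatever the bounds, and*

$$C(x_0)=K(x_0)=\{h:\ \sigma q_h^{(r)}(\tau)\le0\text{ for every contact }(\tau,r,\sigma)\}.\tag{7}$$

*Proof.* Suppose (2) fails along $x_i\to x_0$ and sets $J_i$. By (4) we may take $J_i$ to consist of at most $n$ constraints at distinct points. A subsequence is then as in Lemma 8. But that lemma gives the same limit for $D_{J_i}(x_i)$ and $D_{J_i}(x_0)$, a contradiction. So $x_0$ is weakly regular, and Theorem 4 gives the first equality.

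Let $h\in K(x_0)$, and let $(x_i)$ be a sequence defining a contact $(\tau,r,\sigma)$. There are $k_i\in D(x_i)$ with $k_i\to h$. Lemma 7(b), applied to $-\sigma k_i$, yields $\sigma q_h^{(r)}(\tau)\le0$.

If $h\notin K(x_0)$, then (4) provides $c>0$, $x_i\to x_0$, and sets $J_i\subset\Gamma^+(x_i)$ as in Lemma 8 with $\operatorname{dist}(h,D_{J_i}(x_i))>c$. Hence $h\notin D^*$. All the conditions defining $D^*$ come from contacts, so $h$ violates one of the inequalities in (7). ∎

For smoother families the cone can be read off from the gaps $s_1=u-H(x_0)$ and $s_{-1}=H(x_0)-l$.

COROLLARY 10. *Suppose in addition that $H$ maps into $C^{n-1}(\Delta)$ and is Fréchet differentiable at $x_0$ in the norm of that space. Then* (7) *remains true if the contacts are replaced by the triples $(\tau,r,\sigma)$, $r\le n-1$, for which*

$$\liminf\ \sum_{\nu=0}^r\frac{s_{\sigma_\nu}(t_\nu)}{\prod_{\mu\ne\nu}|t_\nu-t_\mu|}=0,\qquad\sigma_\nu=(-1)^{r-\nu}\sigma.\tag{8}$$

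*Here $t_0<\dots<t_r$ tend to $\tau$ in $X$, and one of them may equal $\tau$.*

*Proof.* For $d=H(x)-H(x_0)$ the mean value theorem for divided differences gives

$$\sum_{\nu=0}^r\frac{\sigma_\nu d(t_\nu)}{\prod_{\mu\ne\nu}|t_\nu-t_\mu|}=\frac{\sigma d^{(r)}(\xi)}{r!}\qquad\text{for some }\xi\in[t_0,t_r].$$

Along a sequence defining a contact, $\sigma_\nu d(t_\nu)>s_{\sigma_\nu}(t_\nu)\ge0$ and $d^{(r)}\to0$ uniformly. So every contact satisfies (8).

Conversely, let (8) hold. For $x\in M$ we have $\sigma_\nu d(t_\nu)\le s_{\sigma_\nu}(t_\nu)$, and therefore

$$\sigma\,(H(x)-H(x_0))^{(r)}(\tau)\le0\qquad(x\in M).\tag{9}$$

It follows that $\sigma q_h^{(r)}(\tau)\le0$ on $C(x_0)$. ∎

EXAMPLE 4. Let $X=[-1,1]$, $\Delta=[-2,2]$, $u(t)=-l(t)=|t|$, $x_0=0$, and

$$H(x)(t)=x_1+x_2t+x_3t^2+\alpha x_2^3\,t^{1/3},\qquad\alpha\in\{0,1\},$$

with the real cube root. The range of $H'(x)$ is spanned by $1$, $s=t+ct^{1/3}$, and $t^2$, where $c=3\alpha x_2^2\ge0$. The derivative $d(t^2)/ds=2t/(1+c|t|^{-2/3}/3)$ is strictly increasing. So $t^2$ is a strictly convex function of $s$, and (H) holds.

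For $\alpha=0$ we have $M=\{x:x_1=0,\ |x_2|+|x_3|\le1\}$, and $K(0)$ is the plane $E(0)=\{h:h_1=0\}$. For $\alpha=1$, letting $t\to0$ gives $M=\{(0,0,x_3):|x_3|\le1\}$, and $K(0)$ is a line. Both systems are weakly regular, and their constraints have the same values and first derivatives at $0$.

For $\alpha=1$ the closed convex hull of the tangent cone is smaller than $E(0)$. That is, the conditions of Abadie and Guignard fail. Moreover $0$ is the best uniform approximation on $X$ to $w(t)=t$ from $H[M]$, yet (5) fails at $(0,1,0)\in E(0)$. Thus the conclusion of [1, Theorem 5] is false here, while all three parts of our Theorem 5 apply.

## 6. CHARACTERIZATION OF SOLUTIONS

Keep the setting of Section 5. Let $T=C(X)$, $F(x)=H(x)|_X$, and $w\ne v_0$. If $X_0$ is the set where $|w-v_0|$ attains its maximum, the local Kolmogoroff condition becomes

$$\min_{t\in X_0}\,(w-v_0)(t)\,q_h(t)\le0\qquad\text{for every }h\in K(x_0).\tag{10}$$

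THEOREM 11. *Assume* (H), *and let the bounds be arbitrary.*

(a) *If $l\le w\le u$, the following are equivalent: $x_0$ is a local solution; condition* (10) *holds; $x_0$ is a strong local solution.*

(b) *Let $H$ be as in Corollary* 10. *Suppose that for every $x\in M$ the function $H(x)-H(x_0)$ either vanishes on $X$ or has at most $n-1$ zeros there, counting multiplicities. Then, for any $w\ne v_0$, the function $v_0$ is a best approximation from $F[M]$ if and only if* (10) *holds.*

*Proof.* (a) By Theorems 5 and 9 it suffices to show that (10) implies strict inequality for $h\ne0$. Suppose that $0\ne h\in K(x_0)$ and $(w-v_0)q_h\ge0$ on $X_0$.

The zeros of $q_h$ have total multiplicity at most $n-1$. So there is a $q_k$ which equals $w-v_0$ at the zeros of $q_h$ in $X_0$, and which vanishes to at least the same order as $q_h$ at its other zeros in $X$. Choose a relatively open set $O\subset X$ containing the zeros of the first kind, such that $(w-v_0)q_k>0$ on $O$ and $\overline O$ contains no other zero of $q_h$. For small $\theta>0$,

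$$\theta|q_k|\le\tfrac12|q_h|\qquad\text{on }X\setminus O.$$

Then $(w-v_0)q_{h+\theta k}>0$ on $X_0$. We show that $h+\theta k\in K(x_0)$, which contradicts (10).

Let $(\tau,r,\sigma)$ be a contact. By (7), $q_h$ vanishes at $\tau$ to order at least $r$. If $\tau\notin O$, the last estimate gives $\theta|q_k^{(r)}(\tau)|\le\frac12|q_h^{(r)}(\tau)|$, so the contact inequality is preserved.

If $\tau\in O$, suppose $w(\tau)>v_0(\tau)$; the other case is symmetric. Then $H(x)(t)<w(t)\le u(t)$ for $(x,t)$ near $(x_0,\tau)$. This forces $r=0$ and $\sigma=-1$, and the inequality is preserved because $q_k(\tau)>0$.

(b) Necessity is Theorem 5(a). Suppose $F(x)$, $x\in M$, is a better approximation than $v_0$, and put $d=H(x)-H(x_0)$. Then $(w-v_0)d>0$ on $X_0$.

Choose $h\ne0$ so that $q_h$ has the zeros of $d$ in $X$, with their multiplicities, and enough further zeros in $\Delta\setminus X$ to make a total of $n-1$. By (H) it has no more. Thus $q_h/d$ extends to a continuous function without zeros on $X$, which we may take positive.

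At a contact $(\tau,r,\sigma)$, inequality (9) gives $d^{(j)}(\tau)=0$ for $j<r$ and $\sigma d^{(r)}(\tau)\le0$. The same then holds for $q_h$. Hence $h\in K(x_0)$, and (10) fails. ∎

## 7. APPLICATIONS TO EXPONENTIAL AND RATIONAL APPROXIMATION

(a) Let $n=2m$ and

$$H(a,b)(t)=\sum_{j=1}^m a_je^{b_jt}.$$

Suppose that at $x_0$ the $a_j$ are nonzero and the $b_j$ are distinct. For $x$ near $x_0$ the range of $H'(x)$ is spanned by the $2m$ functions $e^{b_jt}$ and $te^{b_jt}$. Its nonzero elements have at most $2m-1$ real zeros counting multiplicities, and so do the nonzero differences of two members of the family (see [19]). All assumptions on $H$ in Theorem 11 are therefore satisfied.

Hence a feasible exponential sum of exact length $m$ is a best uniform approximation between arbitrary bounds if and only if (10) holds, with the cone given by (7) and (8). The bounds may be discontinuous and may touch to any order.

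(b) Let $F(x)=P(x)/Q(x)$, where $P,Q:\mathbb R^n\to C(X)$ are linear, and let $M_0=\{x:Q(x)>0\text{ on }X\}$. Impose $l\le F(x)\le u$. This is the problem of [1, Section 7(a)] without the restriction $l<u$. Condition (H) is not needed here, since the constraints are quasiconvex. By Example 2, $x-x_0\in K(x_0)$ for every $x\in M$. As in [1],

$$F'(x_0)(x-x_0)=\frac{Q(x)}{Q(x_0)}\,(F(x)-F(x_0)).$$

If $F(x)$ is a better uniform approximation than $v_0$, the right-hand side has the sign of $w-v_0$ on $X_0$, and (5) fails at $x-x_0$. Together with Theorem 5(a), this shows that the local Kolmogoroff condition on $K(x_0)$ characterizes best generalized rational approximations also when the bounds touch.
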